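# HOW MANY BITS DOES A TASK DESCRIPTOR NEED? SHARP THRESHOLDS FOR ONE LINEAR ATTENTION LAYER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang & Ge (2025) showed that a one-layer linear Transformer can improve its in-context linear regression by using a task descriptor that states the mean $\mu\in\mathbb R^d$ of the inputs. We determine how far this descriptor can be shortened. We use their model with identity covariance and let $d\to\infty$. The descriptor may be any $B$-bit function of $\mu$. The predictor may be any sum over the $n$ examples, which includes one layer of unnormalized linear attention with arbitrary heads and feature maps. For $1\ll n\ll d^2$ we find the optimal loss to leading order for every $B$. When $d\ll n\ll d^2$, vanishing relative loss takes $(\frac12+o(1))\,d\log_2 d$ bits. Just past $d^2$ examples the requirement collapses to about $\log_2 d$ bits, and it then descends a staircase: for each fixed integer $k\ge1$ and $d^{k+1}\ll n\ll d^{k+2}$, there is a sharp threshold at $\frac{k+1}{2k}\log_2 d$ bits. The optimal short descriptor reports only the norm of the mean. Linear self-attention on the raw inputs has no such collapse at any context length.

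## 1 INTRODUCTION

A prompt can convey a task by demonstrating it or by describing it (Brown et al., 2020). Most theory of in-context learning (ICL) concerns demonstrations. In the standard test problem, a Transformer reads pairs $(x_i,w^\top x_i)$ and predicts the label of a query (Garg et al., 2022).

Huang & Ge (2025) added a description to this problem. Each of their tasks has its own input mean $\mu$, and the prompt states $\mu$ as a *task descriptor*. They proved that gradient flow, suitably initialized, trains one layer of linear self-attention (LSA) to a global minimum. On long prompts the trained model subtracts $\mu$ from its keys.

Their descriptor consists of $d$ real numbers, and their optimality result concerns one architecture. A better code might be much shorter. Richer features, or more examples, might also replace part of the description. In this paper we find the best tradeoff between descriptor length and number of examples for one linear attention layer.

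### 1.1 Our Results

We allow every $B$-bit descriptor and every *additive predictor*. An additive predictor is a sum of $n$ arbitrary functions, each of which sees the descriptor, the query and one example. Inputs have identity covariance, labels are noiseless, and $d\to\infty$. We normalize the loss so that predicting the average label has loss $1+o(1)$.

For $1\ll n\ll d^2$, we prove that the optimal normalized loss is

$$1-\frac{n}{n+2d}\,\min\Big\{1,\frac{2B}{d\log_2 d}\Big\}+o(1).$$

A single LSA head attains this value. In this range, extra heads and nonlinear features gain nothing to leading order, and neither does any descriptor with $o(d\log d)$ bits.

Beyond $d^2$ examples, a different strategy becomes available. The model can cancel the effect of the mean by reweighting the examples, and for this it only needs to know $\|\mu\|$. The table gives the number of bits that is necessary and sufficient for vanishing normalized loss, up to a factor $1+o(1)$.

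| Number of examples | Multi-head LSA | All additive predictors |
|---|---|---|
| $d\ll n\ll d^2$ | $\frac d2\log_2 d$ | $\frac d2\log_2 d$ |
| $d^2\ll n\ll d^3$ | $\frac d2\log_2 d$ | $\log_2 d$ |
| $d^3\ll n\ll d^4$ | $\frac d2\log_2 d$ | $\frac34\log_2 d$ |
| $d^{k+1}\ll n\ll d^{k+2}$, fixed $k\ge1$ | $\frac d2\log_2 d$ | $\frac{k+1}{2k}\log_2 d$ |

The lower bounds are the main technical contribution. They assume no regularity of the descriptor and no bound on the width or degree of the features. They are limits of the architecture, since unrestricted least squares needs no descriptor. They do not cover normalized attention, a nonlinearity after the attention layer, or several layers.

### 1.2 Related Works

**In-context learning for linear regression.** Von Oswald et al. (2023), Ahn et al. (2023) and Mahankali et al. (2023) related one LSA layer to one gradient step. Zhang et al. (2024) analyzed its training and showed that the trained model fails when the input covariance varies across tasks. Barnfield et al. (2026) proved that one attention layer with linear key, query and value maps cannot be exactly Bayes optimal in a model with a random spiked covariance. Neither negative result allows descriptors or arbitrary feature maps.

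**Task descriptors.** The closest work is Huang & Ge (2025). We use their model, and Proposition 3.1 quantizes their mean-removal solution. Their comparison with descriptor-free models rests on an informal argument and on experiments. The case $B=0$ of our theorem proves such a gap against all additive predictors. Chang et al. (2025) and Nguyen et al. (2026) study prompts and descriptions that are informative about $w$, and the latter measure a description in equivalent examples. Wetterwald et al. (2026) study estimation with a quantized description of the target parameter. In our setting the descriptor is independent of $w$.

**Techniques.** Bounding the volume of an algebraic set through Bézout's theorem is classical (Yomdin & Comte, 2004). Dvir et al. (2009) related the Jacobian rank of a polynomial map to its output entropy over finite fields. Our expansion around a randomly perturbed point is in the spirit of the random zooms of O'Donnell et al. (2020). We prove the versions that we need.

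## 2 PRELIMINARIES

**Notations.** We write $f\ll g$ for $f=o(g)$, and $\log$ for the natural logarithm. $DP$ is the Jacobian matrix of a map $P$, $\Delta$ is the Laplacian, and $\mathrm{He}_\alpha$ are the probabilists' Hermite polynomials. The letter $C$ denotes a constant that may change between lines and depends only on the fixed parameters $k$ and $\beta$ below.

### 2.1 Mean-varying Linear Regression

Let $\mu,w,z,\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,I_d)$ vectors. The examples are $x_i=\mu+\xi_i$ with labels $y_i=w^\top x_i$, and the query is $q=\mu+z$. We write $x=\mu+\xi$ for a generic example. A prediction $\hat y$ has loss $L=\frac12\mathbb E(\hat y-w^\top q)^2$ and *normalized loss* $2L/d$. The average label has normalized loss $1+1/n$.

A *$B$-bit descriptor* is $s=\sigma(\mu)$, where $\sigma$ is any measurable map into a set of at most $2^B$ symbols.

### 2.2 Model Architectures

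An *additive predictor* has the form

$$\hat y=\frac1n\sum_{i=1}^n g_i(s,q,x_i,y_i),\tag{1}$$

where each summand is square-integrable. This includes one unnormalized linear attention layer with a linear readout. The layer may have any number of heads, arbitrary token-wise feature maps, positional encodings, and weights that depend on $s$. Let $\mathcal E(n,B)$ be the infimum of the normalized loss over all $B$-bit descriptors and additive predictors.

An *LSA head* embeds $s$ as a vector $e=e(s)$ of any dimension and outputs

$$\frac1n\sum_{i=1}^n (p^\top E_i)(E_i^\top W^{KQ}E_q),\qquad E_i=(e,x_i,y_i),\quad E_q=(e,q,0).\tag{2}$$

Huang & Ge (2025) use one such head with $e=\mu$. Let $\mathcal E_{\rm LSA}(n,B)$ be the corresponding infimum over finite sums of LSA heads.

### 2.3 Additive Predictors as Attention Scores

**Lemma 2.1.** *For every additive predictor there is a score $a_s(q,x)$ such that the predictor $\frac1n\sum_i a_s(q,x_i)y_i$ has no larger loss. With $m=\mathbb E_\xi[a_s(q,x)x]$, the loss of this predictor satisfies*

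$$2L=\mathbb E\|m-q\|^2+\frac1n\,\mathbb E\big[a_s^2\|x\|^2-\|m\|^2\big].\tag{3}$$

*Proof.* Averaging over permutations of the examples replaces each $g_i$ by their mean $g$. By convexity, the loss does not increase.

Now condition on everything except $w$. The target is linear in $w$, so projecting $\hat y$ orthogonally onto linear functions of $w$ does not increase the loss. The projection of $g(s,q,x,w^\top x)$ is $a_s(q,x)\,w^\top x$, where

$$a_s(q,x)=\mathbb E_{y\sim\mathcal N(0,\|x\|^2)}[g(s,q,x,y)\,y]/\|x\|^2 .$$

Integrating over $w$ gives $2L=\mathbb E\|\frac1n\sum_i a_s(q,x_i)x_i-q\|^2$. Equation (3) is its bias–variance decomposition given $(\mu,q)$. □

We use two standard consequences of Gaussian integration by parts. Let $f$ be a polynomial, $\zeta$ a standard Gaussian vector, and $F(v)=\mathbb E f(v+\zeta)=(e^{\Delta/2}f)(v)$. Then

$$\mathbb E[f(v+\zeta)\mathrm{He}_\alpha(\zeta)]=\partial^\alpha F(v),\qquad \mathbb E f(v+\zeta)^2=\sum_\alpha\frac{(\partial^\alpha F(v))^2}{\alpha!}.\tag{4}$$

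In particular, a polynomial score with mean $A(q,\mu)=\mathbb E_\xi\, a_s(q,\mu+\xi)$ satisfies, for fixed $s$ and $q$,

$$m=\mu A+\nabla_\mu A.\tag{5}$$

## 3 WARM UP: TWO WAYS TO USE A DESCRIPTOR

From now on $c=n/(n+2d)$ and $\beta_k=(k+1)/(2k)$.

**Removing the mean.** The first strategy describes some coordinates of $\mu$ to accuracy slightly better than $d^{-1/2}$ and centers those coordinates. Each one costs about $\frac12\log_2 d$ bits.

**Proposition 3.1.** *Suppose $d,n\to\infty$. For every $B=B(d)\ge0$, one LSA head with a $B$-bit descriptor embedded in $\mathbb R^d$ has normalized loss at most $1-c\min\{1,2B/(d\log_2 d)\}+o(1)$.*

**Reweighting the examples.** The second strategy does not use the direction of $\mu$. Put $\nu(x)=2-\frac12(\|x\|^2-d-\|\mu\|^2)$. Since $\mathrm{Cov}(\|x\|^2,xx^\top)=2I+4\mu\mu^\top$ and $\mathrm{Cov}(\|x\|^2,x)=2\mu$ given $\mu$, we have

$$\mathbb E_\xi[\nu(x)\,xx^\top]=I,\qquad \mathbb E_\xi[(\nu(x)-1)\,x]=0 .$$

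A scalar weight therefore whitens the second moment, and the score $\nu(x)\,q^\top x-d(\nu(x)-1)$ has $m=q$ exactly. Its variance term in (3) is $O(d^3/n)$, which is negligible when $n\gg d^2$. Weights of higher degree have more variance but tolerate a coarser value of $\|\mu\|^2$.

**Proposition 3.2.** *Fix an integer $k\ge1$. Suppose $n\gg d^{k+1}$ and $B-\beta_k\log_2 d\to\infty$. Then there are a $B$-bit function of $\|\mu\|$ and a score whose normalized loss is $o(1)$. The score is affine in $q$ and has degree at most $2k+1$ in $x$, so it is one linear attention head with polynomial keys.*

Both propositions are proved in Appendix A.1.

## 4 OPTIMAL DESCRIPTOR LENGTH

### 4.1 Main Results

Each construction is optimal in its own range of $n$.

**Theorem 4.1 (Main theorem).** *Let $d\to\infty$, $n=n(d)\to\infty$ and $B=B(d)\ge0$.*

*(a) If $n\ll d^2$, then*

$$\mathcal E(n,B)=1-\frac n{n+2d}\min\Big\{1,\frac{2B}{d\log_2 d}\Big\}+o(1).\tag{6}$$

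*(b) Fix an integer $k\ge1$. If $d^{k+1}\ll n\ll d^{k+2}$ and $B/\log_2 d\to\beta$, then*

$$\mathcal E(n,B)\to\begin{cases}1&\text{if }\beta<\frac{k+1}{2k},\\[2pt] 0&\text{if }\beta>\frac{k+1}{2k}.\end{cases}$$

The collapse in part (b) requires nonlinear features.

**Theorem 4.2 (No collapse for LSA).** *Whenever $d,n\to\infty$, with no upper bound on $n$, $\mathcal E_{\rm LSA}(n,B)$ equals the right side of (6).*

*Remark 4.3.* The global minimizer of Huang & Ge (2025) has normalized loss at most $2d/(n+2d)+o(1)$, as we check in Appendix A.1. By (6), for $1\ll n\ll d^2$ no additive predictor improves on it to leading order, however many bits the descriptor has.

### 4.2 Proof Sketch for the Lower Bound

**A useful predictor has a large Jacobian.** Fix a symbol $s$ and consider the matrix $M(\mu)=\mathbb E_{z,\xi}[a_s\,z\xi^\top]$. Each direction in which $M$ is not small can reduce $2L$ by at most $c$. Equation (5) forces $M$ to be close to the Jacobian of a map $\Phi:\mathbb R^d\to\mathbb R^d$. We construct one such map for each $k\ge0$. The squared error is $O(n/d^{k+1})$, which is $o(d)$ when $n\ll d^{k+2}$.

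**The map itself is small.** For $k=0$, bounded loss gives $\|\Phi\|\le R$ with $R=O(1)$. For $k\ge1$, the map also involves $k$ radial derivatives of $m$. A short descriptor must reuse each symbol on a substantial set of radii, and Markov's inequality for polynomials then bounds these derivatives. If $\beta<\beta_k$, this gives $R=d^{1/2-\Omega(1)}$.

**Both can hold only on a tiny set.** Suppose a map of degree $O(\log d)$ has norm at most $R$ on a set, while its Jacobian there has $r$ non-negligible singular values. By Bézout's theorem the set has Gaussian measure at most about $(R/\sqrt d)^r$. The $2^B$ symbols must cover most values of $\mu$, so $B\gtrsim r\log_2(\sqrt d/R)$. Our maps have unbounded degree. We reduce to degree $O(\log d)$ by revealing a noisy copy of $\mu$, at a cost of only $O(d)$ further bits.

## 5 CONCLUSIONS

For one linear attention layer on mean-varying regression with identity covariance, examples replace descriptor bits in jumps. Throughout $d\ll n\ll d^2$, vanishing normalized loss takes about $\frac d2\log_2 d$ bits. Beyond $d^2$ examples, a logarithmic number of bits about $\|\mu\|$ is enough, provided the keys may be nonlinear.

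We have not determined the loss in the critical windows $n\asymp d^{k+1}$, or the optimal descriptor length for additive predictors at superpolynomial $n$. Our upper bounds are constructions, and it remains open whether training finds the reweighting solution.

## A OMITTED PROOFS

Throughout, $d$ is sufficiently large.

### A.1 Proofs for Section 3

*Proof of Proposition 3.1.* Consider the multiples of $1/(\sqrt d\log d)$ in $[-\log d,\log d]$. Their number $N$ satisfies $\log_2N=(\frac12+o(1))\log_2 d$. Put $r=\min\{d-1,\lfloor B/\log_2N\rfloor\}$. The descriptor lists the nearest grid points $\hat\mu_1,\dots,\hat\mu_r$ to the first $r$ coordinates of $\mu$. We embed it as $e=(\hat\mu_1,\dots,\hat\mu_r,0,\dots,0,1)$.

Let $\Pi_r$ project onto the first $r$ coordinates and let $\varepsilon=\Pi_r(\mu-e)$. Unless some $|\mu_j|>\log d$, we have $\|\varepsilon\|\le1/\log d$. By Gaussian tail bounds, every fixed moment of $\|\varepsilon\|$ is therefore $o(1)$. Use the score

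$$a=e_d^2+c\,(x-e)^\top\Pi_r(q-e)=1+c\,(\Pi_r\xi+\varepsilon)^\top(\Pi_rz+\varepsilon),$$

where $e_d=1$ is the last coordinate of $e$. It is bilinear in $(e,x)$ and $(e,q)$, so one head (2) implements it. We have

$$m-q=(c\Pi_r-I)z+c\varepsilon+c\mu\,\varepsilon^\top(\Pi_rz+\varepsilon).$$

The last two terms have mean square $o(d)$. Hence $\mathbb E\|m-q\|^2=d-r+(1-c)^2r+o(d)$.

Next, $a-c\,\xi^\top\Pi_rz$ has bounded fourth moment, and $\mathbb E[(\xi^\top\Pi_rz)^2\|x\|^2]=2r(d+1)$. Since $2dc^2/n=c(1-c)$,

$$\frac1n\mathbb E[a^2\|x\|^2]\le\frac1n\Big(c\sqrt{2r(d+1)}+C\sqrt d\Big)^2=c(1-c)r+o(d).$$

By (3), $2L\le d-cr+o(d)$, as required. □

For Remark 4.3, take $e=\mu$ and $a=\|\mu\|^2/d+c\,\xi^\top z$. The same calculation applies with $r=d$ and $\varepsilon=0$. The only extra bias is $\mathbb E[\|\mu\|^2(\|\mu\|^2/d-1)^2]=O(1)$.

*Proof of Proposition 3.2.* Choose $\psi\to\infty$ with $\psi\le\log d$ and $\psi^2d^{\beta_k}\ll2^B$. Partition $[d-\psi\sqrt d,\,d+\psi\sqrt d]$ into $O(\psi^2d^{\beta_k})$ intervals of length at most $\delta=d^{-1/(2k)}/\psi$. The descriptor names the interval containing $\|\mu\|^2$, or sends an overflow symbol. On overflow we predict $0$. This has probability $o(1)$ and contributes $o(d)$ to the loss.

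Otherwise let $\chi$ be the left endpoint of the interval, and define

$$h(\tau)=\sum_{j=0}^k\frac{(-\tau)^j}{j!},\qquad A(q,v)=(q^\top v-d)\,h\Big(\frac{\|v\|^2-\chi}2\Big),\qquad a(q,\cdot)=e^{-\Delta/2}A(q,\cdot).$$

Then $\mathbb E_\xi a=A(q,\mu)$. Write $\tau=(\|\mu\|^2-\chi)/2\in[0,\delta]$. Since $h+h'=(-\tau)^k/k!$, equation (5) gives

$$m-q=(h(\tau)-1)\,q+(q^\top\mu-d)\frac{(-\tau)^k}{k!}\,\mu .$$

Here $\|\mu\|^2\le2d$, and $\mathbb E(q^\top\mu-d)^2=3d$. So the bias term is at most $C(\delta^2d+\delta^{2k}d^2)=o(d)$.

For the variance, let $\|f\|_*$ be the Euclidean norm of the monomial coefficients of a polynomial $f$. For bounded degrees, $\|fg\|_*\le C\|f\|_*\|g\|_*$, because each monomial has boundedly many factorizations. As a polynomial in $v$,

$$A(q,\mu+v)=(q^\top\mu-d+q^\top v)\;h\big(\tau+\mu^\top v+\tfrac12\|v\|^2\big).$$

The argument of $h$ has $\|\cdot\|_*^2\le Cd$. By (4),

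$$\mathbb E_\xi a^2\le C\|A(q,\mu+\cdot)\|_*^2\le C\big((q^\top\mu-d)^2+\|q\|^2\big)d^k .$$

Gaussian hypercontractivity gives $(\mathbb E_\xi a^4)^{1/2}\le3^{2k+1}\mathbb E_\xi a^2$. By Cauchy–Schwarz, $\mathbb E_\xi[a^2\|x\|^2]\le Cd\,\mathbb E_\xi a^2$. The variance term in (3) is thus at most $Cd^{k+2}/n=o(d)$. □

### A.2 Proof for Theorem 4.1

The upper bounds follow from Propositions 3.1 and 3.2 and from the average-label predictor. We prove the two lower bounds together, taking $k=0$ for part (a).

Thus we assume $n\to\infty$ and $n\ll d^{k+2}$. If $k\ge1$ we also assume $2^B\le d^\beta$ for a fixed $\beta\in(\frac12,\beta_k)$, which we can arrange by increasing $\beta$. All error terms below are uniform over descriptors and predictors.

#### A.2.1 Supporting Lemmas

Let $\mathcal T=\{\mu:|\|\mu\|-\sqrt d|\le\log d\}$, which has probability $1-o(1)$. For every symbol $s$ and every $\mu$, whether or not $\sigma(\mu)=s$, define

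$$\ell_s(\mu)=\mathbb E_z\|m-q\|^2+\frac{2d}n\,\mathbb E_{z,\xi}\,a_s^2 .$$

**Lemma A.1.** *For every additive predictor with $2L\le2d$, there are polynomial scores $a_s$, of unrestricted degree, such that $\mathbb E[1_{\mathcal T}(\mu)\,\ell_{\sigma(\mu)}(\mu)]\le2L+o(d)$.*

Fix these polynomials. Call $(\mu,s)$ *good* if $\mu\in\mathcal T$ and $\ell_s(\mu)\le d$. At a good pair,

$$\mathbb E_z\|m\|^2\le Cd,\qquad \mathbb E_{z,\xi}\,a_s^2\le n.\tag{7}$$

Put $b=\|\mu\|^2/d$, $t=-\mu^\top\xi/d$ and $G=b^{k+1}-t^{k+1}$. For fixed $s$, define

$$\omega(q,\mu)=\mathbb E_\xi[a_s(q,\mu+\xi)\,G],$$

and, with $q=\mu+z$,

$$\Phi_s(\mu)=\mathbb E_z[\omega z],\qquad H_s(\mu)=\mathbb E_z[\omega\,(zz^\top-I)],\qquad M_s(\mu)=\mathbb E_{z,\xi}[a_s\,z\xi^\top].$$

We drop the subscript $s$ when it is clear. Let $\Pi$ be the orthogonal projection onto $\mu^\perp$. The next three lemmas correspond to the three steps in Section 4.2.

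**Lemma A.2.** *At every good pair, $\|(D\Phi-H-b^{k+1}M)\Pi\|_F^2\le Cn/d^{k+1}$.*

**Lemma A.3.** *Let $R=C$ if $k=0$. If $k\ge1$, let $R=Cd^{1/2-\eta}$, where $\eta>0$ solves $k(\beta+2\eta-\frac12)=\frac12-\eta$. For a suitable $C\ge1$, the probability that $(\mu,\sigma(\mu))$ is good and $\|\Phi\|+\|H\|_F>R$ is $o(1)$.*

**Lemma A.4.** *Let $r$ be the number of singular values of $D\Phi_s(\mu)$ above $2/\log d$, where $s=\sigma(\mu)$. With probability $1-o(1)$, the following holds: if $(\mu,s)$ is good and $\|\Phi_s(\mu)\|\le R$, then*

$$r\log\frac{\sqrt d}{R\log d}\le B\log2+Cd\log\log d.\tag{8}$$

*Proof of Theorem 4.1.* Predictors with $2L>2d$ already satisfy the lower bounds, so we may apply Lemma A.1. Consider a good pair $(\mu,\sigma(\mu))$ outside the exceptional events of Lemmas A.3 and A.4.

We have $\mathbb E_z[z(m-q)^\top]\Pi=(M-I)\Pi$. Bessel's inequality for the orthonormal families $(z_i)$ and $(z_i\xi_j)$ gives

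$$\mathbb E_z\|m-q\|^2\ge\|(M-I)\Pi\|_F^2,\qquad \mathbb E_{z,\xi}\,a_s^2\ge\|M\|_F^2.\tag{9}$$

There is a subspace $V\subseteq\mu^\perp$ of dimension at least $d-1-r$ on which $D\Phi$ has operator norm at most $2/\log d$. Let $\Pi_V$ project onto $V$. Since $\|H\|_F\le R=o(\sqrt d)$, $b=1+o(1)$ and $n/d^{k+1}=o(d)$, Lemma A.2 gives $\|M\Pi_V\|_F=o(\sqrt d)$.

Extend an orthonormal basis of $V$ to one of $\mu^\perp$. Summing over this basis, (9) gives

$$\ell_s(\mu)\ge\sum_v\Big(\|Mv-v\|^2+\frac{2d}n\|Mv\|^2\Big).$$

Minimizing over $Mv$ shows that every summand is at least $1-c$. The summands with $v\in V$ total at least $\dim V-2\sqrt d\,\|M\Pi_V\|_F$. Hence

$$\ell_s(\mu)\ge d-cr-o(d).$$

For $k=0$, inequality (8) and $r\le d$ give $r\le d\min\{1,2B/(d\log_2d)\}+o(d)$. For $k\ge1$, the logarithm on the left of (8) is $(\eta-o(1))\log d$, so $r=o(d)$.

A pair with $\mu\in\mathcal T$ that is not good has $\ell_s(\mu)>d$. The remaining cases have probability $o(1)$, and $\ell_s\ge0$ always. Taking expectations and applying Lemma A.1 proves both lower bounds. □

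#### A.2.2 Proofs of Lemma A.1, Lemma A.2 and Lemma A.3

*Proof of Lemma A.1.* Start with the score $a$ of Lemma 2.1. By (3), $\mathbb E\|m\|^2\le8d$ and $\mathbb E[a^2\|x\|^2]\le10nd$.

Put $a'=a\cdot1\{\|x\|^2\ge2d-d^{3/4}\}$ and $m'=\mathbb E_\xi[a'x]$. For $\mu\in\mathcal T$, the indicator vanishes with probability $e^{-\Omega(\sqrt d)}$. Since $n\le d^{k+2}$, Cauchy–Schwarz gives

$$\mathbb E[1_{\mathcal T}\|m-m'\|^2]\le10nd\,e^{-\Omega(\sqrt d)}=o(1).$$

Also $2d\,a'^2\le(1+o(1))\,a^2\|x\|^2$. By (3), the score $a'$ satisfies $\mathbb E[1_{\mathcal T}\ell]\le2L+8d/n+o(d)=2L+o(d)$.

It remains to approximate each $a'_s$ by a polynomial. The law of $(q,x)$ restricted to $\{\mu\in\mathcal T,\sigma(\mu)=s\}$ is bounded above by the Gaussian law of $(q,x)$. Polynomials are dense in its $L^2$ space, because bounded functions are dense there and can be approximated by polynomials in the Gaussian $L^2$ norm. Finally, $\|m\|^2\le Cd\,\mathbb E_\xi a^2$ on $\mathcal T$, so $\mathbb E[1_{\mathcal T}\ell]$ is continuous in these finitely many $L^2$ norms. □

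*Proof of Lemma A.2.* We have $D\Phi=\mathbb E_z[z(\nabla_q\omega+\nabla_\mu\omega)^\top]$. Integration by parts gives

$$\mathbb E_z[z\,(\nabla_q\omega)^\top]=H,\qquad \nabla_\mu\omega=\mathbb E_\xi[a\,(G\xi-\nabla_\xi G+\nabla_\mu G)].$$

Moreover $\Pi\nabla_\xi G=0$ and $\Pi\nabla_\mu G=(k+1)t^k\,\Pi\xi/d$. Therefore

$$(D\Phi-H-b^{k+1}M)\Pi=\mathbb E_{z,\xi}[a\,\vartheta\,z(\Pi\xi)^\top],\qquad \vartheta=-t^{k+1}+\frac{k+1}d\,t^k.\tag{10}$$

Given $\mu$, the variable $t\sim\mathcal N(0,b/d)$ is independent of $(z,\Pi\xi)$, and $\mathbb E\vartheta^2\le Cd^{-k-1}$. Let $v$ range over an orthonormal basis of $\mu^\perp$. The functions $\vartheta\,z_i\,v^\top\xi$ are orthogonal, each with squared norm $\mathbb E\vartheta^2$. Bessel's inequality and (7) finish the proof. □

*Proof of Lemma A.3.* For any square-integrable $f(z)$, Bessel's inequality gives

$$\|\mathbb E[fz]\|^2+\tfrac12\|\mathbb E[f\,(zz^\top-I)]\|_F^2\le\mathbb Ef^2.\tag{11}$$

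If $k=0$, then $G=\mu^\top x/d$ and $\omega=\mu^\top m/d$. By (7), $\mathbb E_z\omega^2\le C$ at every good pair, and (11) proves the lemma.

Now let $k\ge1$. Write $\mu=\rho u$ with $\|u\|=1$, and put $\lambda=d^{-\beta-2\eta}$. Cover the radii in $\mathcal T$ by $O(d^\eta\log d)$ closed intervals $J$ of length $d^{-\eta}$. It suffices to prove the following claim.

*Claim.* For each $s$, $u$ and $J$, the radii $\rho\in J$ at which $(\rho u,s)$ is good and $\|\Phi\|+\|H\|_F>R$ have Lebesgue measure at most $C\lambda$.

Indeed, $\|\mu\|$ is independent of $u$, and its density is bounded by an absolute constant. Summing over $s$ and $J$ then bounds the probability in the lemma by $Cd^{\beta+\eta}\lambda\log d=o(1)$.

**Step 1: a common Hilbert space.** Fix a good radius $\rho_0\in J$; if none exists, the claim is trivial. Let $Q=\{q:|u^\top q-\rho_0|\le d^\eta\}$, and let $\mathcal X$ be the $L^2$ space of $\mathcal N(\rho_0u,I)$ restricted to $Q$. For $\rho\in J$, the densities of $\mathcal N(\rho u,I)$ and $\mathcal N(\rho_0u,I)$ agree on $Q$ up to a factor $e^2$.

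Define the $\mathcal X$-valued polynomial

$$f(\rho)=\mathbb E_\xi\big[a(\cdot,\rho u+\xi)\,u^\top(\rho u+\xi)\big].$$

This is $u^\top m$ as a function of $q$. By (7), $\|f(\rho)\|_{\mathcal X}\le C\sqrt d$ at every good $\rho\in J$.

**Step 2: reduce to bounded degree.** Put $A(\rho)=\mathbb E_\xi\, a(\cdot,\rho u+\xi)$. By (4) and (7), $\|A^{(j)}(\rho_0)\|_{\mathcal X}\le\sqrt{j!\,n}$. By (5), $f=\rho A+A'$, so

$$f^{(j)}=\rho A^{(j)}+jA^{(j-1)}+A^{(j+1)}.$$

Every Taylor coefficient of $f$ at $\rho_0$ therefore has norm at most $C\sqrt{nd}$. Let $p$ be the Taylor polynomial of degree $K_0$. For a large enough constant $K_0$, all $j\le k$ and all $\rho\in J$,

$$\|(f-p)^{(j)}(\rho)\|_{\mathcal X}\le C\sqrt{nd}\sum_{i>K_0}i^k\,d^{-\eta(i-k)}\le1.$$

**Step 3: bound the radial derivatives.** All good radii in $J$ belong to $\{\rho\in J:\|p(\rho)\|_{\mathcal X}^2\le Cd\}$. This is a sublevel set of a real polynomial of degree at most $2K_0$, so it has at most $2K_0+1$ components. Discard those shorter than $\lambda$. Their total measure is at most $C\lambda$.

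Markov's inequality for polynomials states that $\max|g'|\le(2K_0^2/\lambda)\max|g|$ on an interval of length at least $\lambda$, whenever $\deg g\le K_0$. Apply it repeatedly to the inner products of $p$ with unit vectors of $\mathcal X$. On each remaining component we obtain

$$\|f^{(j)}(\rho)\|_{\mathcal X}\le C\sqrt d\,\lambda^{-j},\qquad 0\le j\le k.$$

**Step 4: bound $\Phi$ and $H$.** Fix a good $\rho$ in a remaining component. We have $G=(b-t)\sum_{j=0}^kb^{k-j}t^j$ and $b-t=\rho\,u^\top x/d$. Hence

$$\omega=\sum_{j=0}^k(-1)^j\,b^{k-j}\Big(\frac\rho d\Big)^{j+1}\mathbb E_\xi\big[a\;u^\top x\;(u^\top\xi)^j\big].$$

By (4), $f^{(i)}(\rho)=\mathbb E_\xi[a\;u^\top x\;\mathrm{He}_i(u^\top\xi)]$. So the $j$-th expectation above is a fixed linear combination of $f(\rho),\dots,f^{(j)}(\rho)$. Since $\lambda\sqrt d<1$,

$$\|\omega\|_{\mathcal X}\le C\sum_{j=0}^k(\lambda\sqrt d)^{-j}\le Cd^{\,k(\beta+2\eta-1/2)}=Cd^{1/2-\eta}.$$

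Apply (11) to $\omega1_Q$ and use the density comparison of Step 1. The event $q\in Q$ then contributes at most $Cd^{1/2-\eta}$ to $\|\Phi\|+\|H\|_F$. Its complement has probability $e^{-\Omega(d^{2\eta})}$, while $\mathbb E_z\omega^2\le n\,\mathbb E_\xi G^2\le Cn$. By Hölder's inequality, the complement contributes at most $C\sqrt n\,d\,e^{-\Omega(d^{2\eta})}=o(1)$. This proves the claim. □

#### A.2.3 Proof of Lemma A.4

We need a volume bound for maps of low degree, and a way to reduce to that case. For a polynomial map $P:\mathbb R^d\to\mathbb R^d$, define

$$\Gamma_P(\mu)=\det\big(I+DP(\mu)^\top DP(\mu)\big)^{1/2}\,e^{-\|P(\mu)\|^2/2}.$$

**Lemma A.5.** *If $P$ has degree at most $K$, where $K\ge1$, then $\mathbb E_{\mu\sim\mathcal N(0,I)}\Gamma_P(\mu)\le(4K)^d$.*

*Proof.* Let $\Psi(\mu)=(\mu,P(\mu))\in\mathbb R^{2d}$. For a set $S$ of $d$ coordinates, let $\Psi_S$ be the corresponding map into $\mathbb R^d$. The Cauchy–Binet formula gives $\det(I+DP^\top DP)^{1/2}\le\sum_S|\det D\Psi_S|$. Since $\|\Psi_S\|\le\|\Psi\|$,

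$$\mathbb E\,\Gamma_P\le\sum_S\int|\det D\Psi_S|\,(2\pi)^{-d/2}e^{-\|\Psi_S\|^2/2}\,d\mu .$$

By Bézout's theorem, $d$ equations of degree at most $K$ in $d$ unknowns have at most $K^d$ solutions with nonsingular Jacobian. The change of variables formula with multiplicities bounds each integral by $K^d$. There are at most $4^d$ sets $S$. □

**Lemma A.6.** *For each integer $K\ge0$ and $Y\in\mathbb R^{2d}$, there is a linear map $T_{K,Y}$ from polynomials on $\mathbb R^{2d}$ to polynomials of degree at most $K$, with the following property. Let $a$ be a polynomial and $F=e^{\Delta/2}a$. For every $v$ and every multi-index $\gamma$ with $|\gamma|\le\min\{K,k+3\}$,*

$$\mathbb E_{Y\sim\mathcal N(v,I/16)}\big(\partial^\gamma(T_{K,Y}F-F)(v)\big)^2\le C\,2^{-K}\,\mathbb E\,a(v+\zeta)^2.$$

*The derivatives are taken with $Y$ fixed.*

*Proof.* Consider the polynomial

$$U_F(\theta,v)=\big(e^{-(1-\theta)^2\Delta/32}F\big)\big(Y+\theta(v-Y)\big).$$

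Let $T_{K,Y}F(v)$ be the sum of its coefficients of $\theta^0,\dots,\theta^K$. Each factor of $v$ comes with a factor of $\theta$, so this sum has degree at most $K$ in $v$. Also $\partial_v^\gamma U_F=\theta^{|\gamma|}U_{\partial^\gamma F}$, and hence

$$\partial^\gamma T_{K,Y}F=T_{K-|\gamma|,Y}\,\partial^\gamma F.\tag{12}$$

Now substitute $Y=v+\zeta/4$ and expand $F$ around $v$. The identity $e^{-\Delta/2}\zeta^\alpha=\mathrm{He}_\alpha(\zeta)$, after rescaling, gives

$$U_F(\theta,v)=\sum_\alpha\frac{\partial^\alpha F(v)}{\alpha!}\Big(\frac{1-\theta}4\Big)^{|\alpha|}\mathrm{He}_\alpha(\zeta).$$

The coefficients of $\theta^0,\dots,\theta^K$ in $(1-\theta)^j$ sum to $1$ if $j=0$ and to $0$ if $1\le j\le K$. For $j>K$ their sum has absolute value at most $2^j$. By orthogonality and (12),

$$\mathbb E\big(\partial^\gamma(T_{K,Y}F-F)(v)\big)^2\le\sum_{|\alpha|>K-|\gamma|}4^{-|\alpha|}\,\frac{(\partial^{\alpha+\gamma}F(v))^2}{\alpha!}.$$

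Finally $(\alpha+\gamma)!/\alpha!\le(|\alpha|+|\gamma|)^{|\gamma|}\le C2^{|\alpha|}$, and the lemma follows from (4). □

*Proof of Lemma A.4.*

**Step 1: approximate $\Phi_s$.** Let $F_s=e^{\Delta/2}a_s$ on $\mathbb R^{2d}$. Expand $G=\sum_{|\alpha|\le k+1}G_\alpha(\mu)\mathrm{He}_\alpha(\xi)$, where the $G_\alpha$ are polynomials of degree at most $2k+2$. By (4), the $i$-th coordinate of $\Phi_s$ is

$$\Phi_{s,i}(\mu)=\sum_\alpha G_\alpha(\mu)\,(\partial_{q_i}\partial_x^\alpha F_s)(\mu,\mu).$$

Define $P_{s,Y}$ by the same formula with $T_{K,Y}F_s$ in place of $F_s$. Its degree is at most $K+2k+2$.

Draw $Y\sim\mathcal N((\mu,\mu),I/16)$. The formulas for $\Phi_s$ and $D\Phi_s$ contain $d^{O(1)}$ derivatives of $F_s$, of order at most $k+3$. Their coefficients are at most $d^{O(1)}$ on $\mathcal T$. Take $K=\lceil C\log d\rceil$ with $C$ large. By Lemma A.6 and (7), at every good pair,

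$$\|P_{s,Y}(\mu)-\Phi_s(\mu)\|+\|DP_{s,Y}(\mu)-D\Phi_s(\mu)\|_F\le1/d\tag{13}$$

with probability at least $1-1/d$ over $Y$.

**Step 2: apply the volume bound.** Given $Y$, the maps $\tilde P_s=(\sqrt d/R)\,P_{s,Y}$ are fixed, and $\mu$ is Gaussian with covariance $I/33$. Its conditional density is at most $(33/2\pi)^{d/2}$. On $\mathcal T$, this is at most $e^{Cd}$ times the standard Gaussian density. Lemma A.5 gives

$$\mathbb E\Big[1_{\mathcal T}(\mu)\sum_s\Gamma_{\tilde P_s}(\mu)\Big]\le2^B\,e^{Cd}\,(C\log d)^d .$$

Hence, outside an event of probability $e^{-d}$, if $\mu\in\mathcal T$ then every symbol $s$ satisfies

$$\log\Gamma_{\tilde P_s}(\mu)\le B\log2+Cd\log\log d.\tag{14}$$

**Step 3: compare.** Let $s=\sigma(\mu)$, and suppose that the pair is good, $\|\Phi_s(\mu)\|\le R$, and (13) holds. Then $\|\tilde P_s(\mu)\|^2\le4d$. Also $DP_{s,Y}(\mu)$ has at least $r$ singular values above $1/\log d$. Therefore

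$$\log\Gamma_{\tilde P_s}(\mu)\ge r\log\frac{\sqrt d}{R\log d}-2d .$$

Together with (14), this proves (8) outside an event of probability at most $1/d+e^{-d}$. □

### A.3 Proof for Theorem 4.2

Proposition 3.1 gives the upper bound. For the lower bound, Theorem 4.1(a) covers $n\le d^{3/2}$. Passing to subsequences, we may assume $n>d^{3/2}$, so that $c\to1$.

Each summand in (2) is a polynomial of degree at most two in $y_i$. The projection in Lemma 2.1 keeps exactly the coefficient of $y_i$. So for any number of heads, $a_s(q,x)$ is affine in each of $q$ and $x$. By (3), $2L\ge\mathbb E\|m-q\|^2$.

Define $\Phi$, $H$ and $M$ with $k=0$. Now call $(\mu,s)$ good if $\mu\in\mathcal T$ and $\mathbb E_z\|m-q\|^2\le d$. The three supporting lemmas have the following versions, none of which involves $n$.

1. In (10) we have $\vartheta=(\mu^\top\xi+1)/d$. The vector $(\mu^\top\xi)\Pi\xi$ is orthogonal to all affine functions of $\xi$. Hence $D\Phi\,\Pi=H\Pi+(b+1/d)M\Pi$ exactly.
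2. Since $\omega=\mu^\top m/d$, inequality (11) gives $\|\Phi\|+\|H\|_F\le R$ at every good pair, for a constant $R\ge1$.
3. Each $\Phi_s$ has degree at most $4$. Applying Lemma A.5 directly to $(\sqrt d/R)\Phi_s$ and summing over $s$ gives (14) for these maps with probability at least $1-e^{-d}$. Inequality (8) follows as in Step 3.

At a good pair outside this exceptional event, choose $V$ as in the proof of Theorem 4.1. Items 1 and 2 give $\|M\Pi_V\|_F=o(\sqrt d)$. The first inequality in (9) and item 3 then give

$$\mathbb E_z\|m-q\|^2\ge d-r-o(d)\ge d\Big(1-\min\Big\{1,\frac{2B}{d\log_2d}\Big\}\Big)-o(d).$$

The final bound holds trivially at pairs with $\mu\in\mathcal T$ that are not good. Taking expectations completes the proof. □
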